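\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\med}{med}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\allowdisplaybreaks

\title{\LARGE \bf Duality of $H_2$ Proxy Norms under Nonlinear Feedback:\\ A Worst-Case Gap of Order $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy-to-peak ($L_2\to L_\infty$) and impulse-to-energy ($L_1\to L_2$) gains replace the $H_2$ norm when a system has no transfer function. For linear time-invariant (LTI) closed loops they are dual: minimizing one for a plant is the same as minimizing the other for the dual plant. We show that this equivalence fails when the plant is linear and the controller may be nonlinear, and we find the worst-case order of the failure. For every $n$ there is a self-dual plant of order $n$, with scalar signals, whose optimal impulse-to-energy gain is at most a universal constant while every causal stabilizing controller has energy-to-peak gain at least $\sqrt n$. Conversely, for every plant of order $n$ satisfying the standard $H_2$ regularity assumptions, LTI output feedback comes within a factor $68\sqrt n$ of all causal stabilizing controllers in either gain, so the duality holds up to that factor. The order $\sqrt n$ is attained for each gain. Finally, for almost every value of a parameter, a seventh-order dispersive PDE with a Partial Integral Equation (PIE) representation admits a nonlinear controller with both gains finite, although no linear stabilizing controller, even a time-varying one, makes either gain finite. Throughout, gain bounds include a term proportional to the initial state.
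\end{abstract}

\section{Introduction}

The time-domain form of the $H_\infty$ norm, the induced $L_2$ gain, makes sense for any closed loop. Admitting more closed loops does not change the optimum, since for an LTI plant nonlinear time-varying controllers do no better than LTI ones~\cite{khargonekar1986}. A plant and its dual therefore have the same optimal $L_2$ gain over all causal controllers, and nothing is lost by a synthesis method that relies on linearity and duality.

For the $H_2$ norm, two time-domain proxies are in use~\cite{wilson1989}. If $G$ is the impulse response of a stable LTI system, its energy-to-peak and impulse-to-energy norms are
\begin{equation}\label{eq:gram}
\begin{aligned}
\norm{G}_{\infty,2}^2&=\lambda_{\max}\Big(\int_0^\infty GG^Tdt\Big),\\
\norm{G}_{2,i}^2&=\lambda_{\max}\Big(\int_0^\infty G^TG\,dt\Big).
\end{aligned}
\end{equation}
These are the induced $L_2\to L_\infty$ and $L_1\to L_2$ gains, and both equal the $H_2$ norm for scalar signals. Linear controller synthesis for such norms is treated in~\cite{rotea1993,scherer1997,erwin2000}. Motivated by nonlinear, time-varying and infinite-dimensional systems, Braghini, Thomas, Shivakumar, Velni and Peet~\cite{braghini2026} showed, without transfer functions, that each proxy of a linear PIE equals the other proxy of its dual. Their aim is convex synthesis, as obtained from duality for the $H_\infty$ and impulse-to-peak norms in~\cite{shivakumar2022,thomas2026}.

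Because the proxies make sense for nonlinear closed loops, two questions follow. Does the duality survive when one optimizes over all causal controllers? And how much is lost by searching only over linear ones? The closest earlier results concern the peak-to-peak gain, for which linear time-varying control gives no advantage~\cite{shamma1991} but nonlinear control can~\cite{stoorvogel1995}. We know of no previous answer to either question for the $H_2$ proxies.

In this paper, we show that the worst-case loss has order $\sqrt n$ in both questions, where $n$ is the order of a regular plant. Thm.~\ref{thm:upper} gives the upper bound $68\sqrt n$ for multivariable output feedback, with no dependence on the plant data or the number of channels. Thm.~\ref{thm:gap} gives a self-dual plant for which the two optimal gains differ by a factor of at least $c\sqrt n$, although they coincide for every LTI controller. Thm.~\ref{thm:pde} gives plants for which one nonlinear controller beats all linear controllers by a factor $c\sqrt n$ in both gains, and a PDE for which the factor is infinite.

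The static counterpart of the upper bound is the theorem of Kadec and Snobar~\cite{kadec1971}, by which an operator on an $n$-dimensional subspace extends linearly at a cost of $\sqrt n$. Such an extension need be neither causal nor time-invariant, and obtaining both properties at the same order of cost is the main difficulty. We first use the intertwining argument of~\cite{braghini2026} to derive a lower bound that is valid for nonlinear controllers and is exactly self-dual. We then compare this bound with the LQG cost by splitting the optimal trajectories according to their time scale. The splitting uses an analytic partition of unity, in the spirit of Bourgain~\cite{bourgain1984} and of McIntosh's square functions~\cite{mcintosh1986}. The examples use hybrid median filters~\cite{heinonen1987}, Rudin's comparison of $L_1$ and $L_2$ norms on thin spectra~\cite{rudin1960}, and the trace argument familiar from projection constants.

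Sec.~\ref{sec:problem} defines the optimal gains. Sec.~\ref{sec:intertwining} gives the self-dual lower bound, and Sec.~\ref{sec:upper} derives the $\sqrt n$ estimate from it. Secs.~\ref{sec:gap} and~\ref{sec:pde} contain the two constructions.

\noindent\textbf{Notation:} $|\cdot|$ is the Euclidean or $\ell_2$ norm and $\norm{\cdot}_F$ is the Frobenius norm. For a signal $w$, $\norm{w}_p$ is the $L_p$ norm of $|w(\cdot)|$. The $H_2$ norm of a Laplace transform is the $L_2$ norm of the original function. Unsubscripted $c$ and $C$ are positive constants that may change from line to line and never depend on $n$.

\section{Closed-Loop Gains and Problem Statement}\label{sec:problem}

We consider real plants $P$ of the form
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=Ax+B_1w+B_2u,\qquad x(0)=x_0\in\R^n,\\
z&=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w.
\end{aligned}
\end{equation}
The dual plant $P^*$ is obtained by the substitution
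\begin{multline*}
(A,B_1,B_2,C_1,C_2,D_{12},D_{21})\\
\mapsto(A^T,C_1^T,C_2^T,B_1^T,B_2^T,D_{21}^T,D_{12}^T).
\end{multline*}

\begin{defn}\label{def:regular}
$P$ is \textbf{regular} if $(A,B_2)$ is stabilizable, $(C_2,A)$ is detectable, $D_{12}$ and $D_{21}^T$ are injective, and for all $\omega\in\R$ the matrices
\[
\bmat{A-i\omega I&B_2\\C_1&D_{12}},\qquad \bmat{A-i\omega I&B_1\\C_2&D_{21}}
\]
have full column rank and full row rank, respectively.
\end{defn}

These are the standard assumptions of $H_2$ control. They hold for $P$ if and only if they hold for $P^*$.

\subsection{Proxy Gains of Nonlinear Closed Loops}

\begin{defn}\label{def:controller}
A \textbf{controller} is a causal map $K$ between locally square-integrable signals, with $K0=0$, such that Eqn.~\eqref{eq:plant} with $u=Ky$ has exactly one solution on each interval $[0,T]$, for all $x_0$ and $w\in L_2[0,T]$. It is \textbf{stabilizing} if $x$ is bounded for all $x_0$ and all $w\in L_1\cap L_2$.
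\end{defn}

\begin{defn}[Optimal gains]\label{def:gain}
A stabilizing controller achieves \textbf{energy-to-peak gain} $\gamma$ if there is a $\beta<\infty$ such that
\[
\norm{z}_\infty\le\gamma\norm{w}_2+\beta|x_0|
\]
for all $x_0$ and all $w\in L_1\cap L_2$. It achieves \textbf{impulse-to-energy gain} $\gamma$ if instead
\[
\norm{z}_2\le\gamma\norm{w}_1+\beta|x_0|.
\]
The infima of these gains over all stabilizing controllers are denoted $\Gamma_{\infty,2}(P)$ and $\Gamma_{2,i}(P)$.
\end{defn}

\noindent\textbf{Note:} In~\cite{braghini2026} the impulse-to-energy norm is defined using one impulse, which for LTI systems is equivalent to using all $L_1$ inputs. The response of a nonlinear system to one impulse does not bound its response to several, so we use the $L_1$ form.

By an \emph{LTI controller} we mean a finite-dimensional, strictly proper, internally stabilizing one, started at rest. It achieves the gains in Eqn.~\eqref{eq:gram}, where $G$ is the closed-loop impulse response. Let $\Lambda_{\infty,2}(P)$ and $\Lambda_{2,i}(P)$ be the infima over LTI controllers, so that $\Gamma\le\Lambda$ for each gain.

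\subsection{Problem Formulation}

Transposing an LTI controller for $P$ gives one for $P^*$ and transposes $G$. Hence
\begin{equation}\label{eq:lindual}
\Lambda_{2,i}(P)=\Lambda_{\infty,2}(P^*),
\end{equation}
which is the synthesis form of the duality in~\cite{braghini2026}. We ask how far Eqn.~\eqref{eq:lindual} can fail with $\Gamma$ in place of $\Lambda$, and how large $\Lambda/\Gamma$ can be. Table~\ref{tab:results} lists the answers.

\begin{table*}
\centering
\caption{Optimal proxy gains over all causal stabilizing controllers. The last three rows have scalar signals, so the LTI optimum is the same for both gains.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Plant}&\textbf{Impulse-to-energy} $\Gamma_{2,i}$&\textbf{Energy-to-peak} $\Gamma_{\infty,2}$&\textbf{LTI optimum}\\\hline
Any regular plant of order $n$ (Thm.~\ref{thm:upper})&$\ge\Lambda_{2,i}/(68\sqrt n)$&$\ge\Lambda_{\infty,2}/(68\sqrt n)$&$\Lambda_{2,i}$, $\Lambda_{\infty,2}$\\\hline
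Self-dual plant of order $n$ (Thm.~\ref{thm:gap})&$\le C$&$\ge\sqrt n$&$\ge\sqrt n$\\\hline
Modal plant of even order $n$ (Thm.~\ref{thm:pde})&$\le C$&$\le C$&$\ge c\sqrt n$\\\hline
Dispersive PDE, almost every $\theta$ (Thm.~\ref{thm:pde})&finite&finite&$\infty$\\\hline
\end{tabular}
\end{table*}

\section{A Self-Dual Lower Bound}\label{sec:intertwining}

A nonlinear closed loop has no adjoint. We can nevertheless pair plant trajectories that the controller has not seen with dual trajectories on which it cannot act.

\begin{defn}\label{def:hidden}
Let $w,v$ be defined on $\R$, $x$ on $(-\infty,0]$ and $p$ on $[0,\infty)$, each bounded by a multiple of $e^{-\epsilon|t|}$ for some $\epsilon>0$. We call $(x,w)$ a \textbf{primal test} if
\[
\dot x=Ax+B_1w,\quad C_2x+D_{21}w=0\quad(t<0),
\]
and $(p,v)$ a \textbf{dual test} if
\[
-\dot p=A^Tp+C_1^Tv,\quad B_2^Tp+D_{12}^Tv=0\quad(t>0).
\]
Their pairing is
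\[
\mcl B=\int_{-\infty}^0v^TC_1x\,dt+p(0)^Tx(0)+\int_0^\infty p^TB_1w\,dt.
\]
Let $\delta_{\infty,2}(P)$ and $\delta_{2,i}(P)$ be the least constants such that, for all tests,
\[
|\mcl B|\le\delta_{\infty,2}\norm{v}_1\norm{w}_2,\qquad|\mcl B|\le\delta_{2,i}\norm{v}_2\norm{w}_1.
\]
\end{defn}

\begin{lem}\label{lem:intertwining}
For every plant, $\delta_{\infty,2}(P)\le\Gamma_{\infty,2}(P)$, $\delta_{2,i}(P)\le\Gamma_{2,i}(P)$, and $\delta_{2,i}(P)=\delta_{\infty,2}(P^*)$.
\end{lem}
\begin{proof}
Fix two tests and a stabilizing controller that achieves gain $\gamma$. Relabel its starting time as $-T$, and run the closed loop from the state $x(-T)$ with input $w$. By causality and $K0=0$, the primal test together with $u=0$ and $y=0$ is the closed-loop solution on $[-T,0]$. Continue to write $x$ for the state when $t>0$. There $p^TB_2u=-v^TD_{12}u$, so
\[
\tfrac{d}{dt}(p^Tx)=-v^Tz+p^TB_1w.
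\]
Since $x$ is bounded and $p$ decays, integration gives
\[
\int_{-T}^\infty\! v^Tz\,dt=\int_{-T}^0\!v^TC_1x\,dt+p(0)^Tx(0)+\int_0^\infty\! p^TB_1w\,dt.
\]
The left side has modulus at most $\norm{v}_1(\gamma\norm{w}_2+\beta|x(-T)|)$ for the first gain, and at most $\norm{v}_2(\gamma\norm{w}_1+\beta|x(-T)|)$ for the second. Letting $T\to\infty$ proves both inequalities.

Time reversal maps the dual tests of $P$ onto the primal tests of $P^*$, and the primal tests of $P$ onto the dual tests of $P^*$. It preserves $\mcl B$ and exchanges the roles of $v$ and $w$. This proves the equality.
\end{proof}

\section{Linear Control is Optimal up to Order $\sqrt n$}\label{sec:upper}

We now bound $\Lambda_{\infty,2}$ by $68\sqrt n\,\delta_{\infty,2}$. The first subsection proves an inequality for lossless systems, and the second applies it to the LQ-optimal closed loop.

\subsection{An Inequality for Lossless Systems}

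\begin{lem}\label{lem:key}
Let $M,N,R,E$ be real matrices with $M\in\R^{r\times r}$ Hurwitz, $M+M^T+N^TN=0$ and $\norm{R}_F\le1$. Suppose that, with norms taken over $t\ge0$,
\begin{equation}\label{eq:hyp}
\norm{Ee^{Mt}\xi}_2\le\kappa\norm{RNe^{Mt}\xi}_1\quad\text{for all }\xi\in\R^r.
\end{equation}
Then $\norm{E}_F^2\le1155\,\kappa^2r$.
\end{lem}
\begin{proof}
The Gramians of $(M,N^T)$ and $(N,M)$ both equal $I$. Thus, for all vectors $\xi$ and matrices $Z$,
\begin{equation}\label{eq:iso}
\norm{Ne^{Mt}\xi}_2=|\xi|,\quad\int_0^\infty\!\norm{Ze^{Mt}N^T}_F^2\,dt=\norm{Z}_F^2.
\end{equation}

\noindent\textbf{Step 1: Functions of $M$.}
Put $k(\omega)=(i\omega I-M)^{-1}N^T$ and $d(\omega)=\norm{k(\omega)}_F^2$. Then
\[
kk^*=(i\omega I-M)^{-1}+(-i\omega I-M^T)^{-1}.
\]
Let $\phi$ be bounded and analytic on $\re s>0$ and real on the positive axis, and write $[\phi]$ for the real matrix $\phi(-M)$. For $t\ge0$ we have the Poisson formula
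\begin{equation}\label{eq:poisson}
[\phi]e^{Mt}=\frac1{2\pi}\int_\R\phi(-i\omega)e^{i\omega t}k(\omega)k(\omega)^*d\omega.
\end{equation}
Indeed, for $\phi(s)/(1+\epsilon s)$ this is Cauchy's formula, and we may let $\epsilon\to0$ by dominated convergence. In particular $\frac1{2\pi}\int kk^*d\omega=I$ and $\frac1{2\pi}\int d\,d\omega=r$. For any real row vector $\zeta$,
\begin{align}
|[\phi]\zeta^T|^2&\le\frac1{2\pi}\int_\R|\phi(i\omega)|^2|\zeta k(\omega)|^2d\omega,\label{eq:a}\\
\int_0^\infty\!|\zeta[\phi]e^{Mt}|^2dt&\le|\zeta|^2\operatorname*{ess\,sup}_{\omega}\,d(\omega)|\phi(i\omega)|^2,\label{eq:b}\\
\norm{RN[\phi]}_F&\le\norm{\phi}_{H_2}.\label{eq:c}
\end{align}
Eqn.~\eqref{eq:a} follows from Eqn.~\eqref{eq:poisson} at $t=0$ by Cauchy--Schwarz. Eqn.~\eqref{eq:b} follows from it by Plancherel's theorem and $|\zeta kk^*|^2\le d\,|\zeta k|^2$. For Eqn.~\eqref{eq:c}, let $\phi$ be the Laplace transform of $\check\phi\in L_2$, so that $[\phi]=\int_0^\infty\check\phi(t)e^{Mt}dt$. By Eqn.~\eqref{eq:iso}, $N[\phi]$ has operator norm at most $\norm{\check\phi}_2$.

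\noindent\textbf{Step 2: A partition of unity.}
The inverse Fourier transform $h_0$ of $\sqrt d$ is real and even, with $\norm{h_0}_2^2=r$. Define $h(s)=2\int_0^\infty h_0(t)e^{-st}dt$. Then
\[
\norm{h}_{H_2}^2=2r,\qquad\re h(i\omega)=\sqrt{d(\omega)}\ \text{ a.e.},
\]
and $\re h>0$ on $\re s>0$, being a Poisson integral of $\sqrt d$. For $\lambda>0$ let
\begin{align*}
\phi_\lambda&=\frac1{\lambda+h},&\rho_\lambda&=\frac{\lambda^2h^2}{(\lambda+h)^2},\\
\psi_\lambda&=\rho_\lambda\phi_\lambda^2,&\chi_\lambda&=\frac{30\lambda h}{(\lambda+h)^2}.
\end{align*}
Since $|\lambda+h|^2\ge\lambda^2+|h|^2$, these functions are bounded, $\rho_\lambda,\psi_\lambda\in H_2$, and $d\,|\phi_\lambda|^2\le1$ on the imaginary axis. Evaluating Beta integrals gives the pointwise relations
\begin{align}
\int_0^\infty\!\psi_\lambda\chi_\lambda\frac{d\lambda}\lambda&=1,&\int_0^\infty\!|\chi_\lambda|^2\frac{d\lambda}\lambda&\le450,\label{eq:beta1}\\
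\int_0^\infty\!\lambda^2|\psi_\lambda|^2\frac{d\lambda}\lambda&\le\frac{|h|^2}6,&\int_0^\infty\!\frac{|\rho_\lambda|^2}{\lambda^2}\frac{d\lambda}\lambda&\le\frac{|h|^2}2.\label{eq:beta2}
\end{align}
The equality is $30\,\mathrm B(3,3)=1$ when $h>0$, and extends to $\re h>0$ by analytic continuation. Its integral converges locally uniformly, so it also holds at $-M$.

By Eqns.~\eqref{eq:a} and~\eqref{eq:beta1}, $\int|[\chi_\lambda]\zeta^T|^2d\lambda/\lambda\le450|\zeta|^2$. Apply Cauchy--Schwarz to $|\zeta|^2=\int\zeta[\psi_\lambda][\chi_\lambda]\zeta^Td\lambda/\lambda$ and sum over the rows $\zeta$ of $E$ to obtain
\begin{equation}\label{eq:square}
\norm{E}_F^2\le450\int_0^\infty\norm{E[\psi_\lambda]}_F^2\frac{d\lambda}\lambda.
\end{equation}

\noindent\textbf{Step 3: Each piece has time scale $\lambda^2$.}
Let $g_\lambda(t)=\norm{RN[\psi_\lambda]e^{Mt}N^T}_F$, and let $\xi_j$ be the columns of $[\psi_\lambda]N^T$. The matrices $[\psi_\lambda]$ and $e^{Mt}$ commute. Hence Eqns.~\eqref{eq:iso} and~\eqref{eq:hyp} and Minkowski's inequality give
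\begin{equation}\label{eq:piece}
\norm{E[\psi_\lambda]}_F^2=\sum_j\norm{Ee^{Mt}\xi_j}_2^2\le\kappa^2\norm{g_\lambda}_1^2.
\end{equation}
Eqn.~\eqref{eq:iso} also gives $\int_s^\infty g_\lambda^2dt=\norm{RN[\psi_\lambda]e^{Ms}}_F^2$. Taking $s=0$ and using Eqn.~\eqref{eq:c}, we get $\norm{g_\lambda}_2\le\norm{\psi_\lambda}_{H_2}$. Integrating the same identity twice, and then using Eqn.~\eqref{eq:b} twice, we get
\begin{align*}
\norm{tg_\lambda}_2^2&=2\iint_{s,s'\ge0}\!\norm{RN[\rho_\lambda][\phi_\lambda]e^{Ms}[\phi_\lambda]e^{Ms'}}_F^2\,ds'ds\\
&\le2\norm{RN[\rho_\lambda]}_F^2\le2\norm{\rho_\lambda}_{H_2}^2.
\end{align*}
For any $\tau>0$, Cauchy--Schwarz with the weight $\tau+t^2/\tau$ yields Carlson's inequality
\[
\norm{g_\lambda}_1^2\le\tfrac\pi2\big(\tau\norm{g_\lambda}_2^2+\tau^{-1}\norm{tg_\lambda}_2^2\big).
\]
Choose $\tau=\sqrt6\,\lambda^2$. By Eqn.~\eqref{eq:beta2},
\[
\int_0^\infty\norm{g_\lambda}_1^2\frac{d\lambda}\lambda\le\frac\pi{\sqrt6}\norm{h}_{H_2}^2=\frac{2\pi r}{\sqrt6}.
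\]
Together with Eqns.~\eqref{eq:square} and~\eqref{eq:piece} this proves the lemma, since $900\pi/\sqrt6<1155$.
\end{proof}

\subsection{Output Feedback}

We use the classical solution of the $H_2$ problem~\cite{doyle1989}, \cite[Ch.~14]{zhou1996}, applied to the output $V^{1/2}z$.

\begin{prop}\label{prop:lqg}
Let $P$ be regular with $D_{21}D_{21}^T=I$, and let $V\succ0$. There exist $X,Y\succcurlyeq0$ and $F,L$ such that $A_F=A+B_2F$ and $A_L=A+LC_2$ are Hurwitz and, with $C_F=V^{1/2}(C_1+D_{12}F)$ and $B_L=B_1+LD_{21}$,
\begin{gather}
\begin{gathered}
A_F^TX+XA_F+C_F^TC_F=0,\\ B_2^TX+D_{12}^TV^{1/2}C_F=0,
\end{gathered}\label{eq:X}\\
\begin{gathered}
A_LY+YA_L^T+B_LB_L^T=0,\\ YC_2^T+B_LD_{21}^T=0.
\end{gathered}\label{eq:Y}
\end{gather}
The minimum of $\tr(V\int_0^\infty GG^Tdt)$ over LTI controllers is
\[
J(V)=\tr(VC_1YC_1^T)+\tr(L^TXL).
\]
\end{prop}

\begin{thm}\label{thm:upper}
For every regular plant $P$ of order $n$,
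\begin{align*}
\Lambda_{\infty,2}(P)&\le68\sqrt n\,\Gamma_{\infty,2}(P),\\
\Lambda_{2,i}(P)&\le68\sqrt n\,\Gamma_{2,i}(P).
\end{align*}
Consequently, each of $\Gamma_{2,i}(P)$ and $\Gamma_{\infty,2}(P^*)$ is at most $68\sqrt n$ times the other.
\end{thm}
\begin{proof}
Write $\delta=\delta_{\infty,2}(P)$. It suffices to prove that
\begin{equation}\label{eq:goal}
\Lambda_{\infty,2}(P)\le68\sqrt n\,\delta.
\end{equation}
The first claim then follows from Lem.~\ref{lem:intertwining}. Applying Eqn.~\eqref{eq:goal} to $P^*$ gives the second, by Eqn.~\eqref{eq:lindual} and Lem.~\ref{lem:intertwining}. The last claim follows from these two, Eqn.~\eqref{eq:lindual}, and $\Gamma\le\Lambda$. After an invertible change of $y$, we may assume $D_{21}D_{21}^T=I$.

\noindent\textbf{Step 1: Reduction to $J(V)$.}
By the Youla parameterization, the closed-loop responses $G$ form an affine set. The symmetric matrices $\Sigma$ with $\Sigma\succcurlyeq\int GG^Tdt$ for some such $G$ therefore form a convex set. If $0<\gamma<\Lambda_{\infty,2}(P)$, this set is disjoint from $\{\Sigma\prec\gamma^2I\}$. Separation gives $V\succcurlyeq0$ with $\tr V=1$ and $\tr(V\Sigma)\ge\gamma^2$ on the first set. Adding $\epsilon I$ to $V$ and renormalizing shows that
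\[
\Lambda_{\infty,2}(P)^2\le\sup\{J(V):V\succ0,\ \tr V=1\}.
\]
Fix such a $V$, and use the notation of Prop.~\ref{prop:lqg}.

\noindent\textbf{Step 2: The estimation term.}
Suppose $-\dot q=A_L^Tq+C_2^T\nu$, and set $w=B_L^Tq+D_{21}^T\nu$ and $x=Yq$. By Eqn.~\eqref{eq:Y}, $\dot x=A_Lx+B_Lw$ and
\begin{equation}\label{eq:innov}
\begin{gathered}
C_2x+D_{21}w=\nu,\qquad\dot x=Ax+B_1w+L\nu,\\
\tfrac d{dt}(q^TYq)=|w|^2-|\nu|^2.
\end{gathered}
\end{equation}
For a unit vector $v_0$, let $\sigma^2=v_0^TC_1YC_1^Tv_0$. Take $\nu=0$ and $q(t)=e^{-A_L^Tt}C_1^Tv_0$ on $t\le0$, and extend $w$ by zero. This gives a primal test with $\norm{w}_2=\sigma$. Pair it with the dual test $p=0$, $v=\epsilon^{-1}v_0\mbf 1_{[-\epsilon,0]}$. As $\epsilon\to0$ we have $\mcl B\to\sigma^2$, so $\sigma\le\delta$. Hence
\begin{equation}\label{eq:est}
C_1YC_1^T\preccurlyeq\delta^2I.
\end{equation}

\noindent\textbf{Step 3: The innovations.}
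Let $(p,v)$ be a dual test with $v=0$ on $t<0$. Put $\nu=L^Tp$ on $t>0$ and $\nu=0$ on $t<0$, and let
\[
q(t)=\int_t^\infty e^{A_L^T(s-t)}C_2^T\nu(s)\,ds,
\]
which decays exponentially in both directions. Define $w$ and $x$ on $\R$ as in Step 2. By Eqn.~\eqref{eq:innov} they give a primal test, with $\norm{w}_2=\norm{\nu}_2$ and $q^TYq\le\norm{\nu}_2^2$ at all times. Eqn.~\eqref{eq:est} then gives $|C_1x(t)|\le\delta\norm{\nu}_2$. For $t>0$,
\[
\tfrac d{dt}(p^Tx)=-v^TC_1x+p^TB_1w+|\nu|^2.
\]
Integrating gives $\norm{\nu}_2^2=\int_0^\infty v^TC_1x\,dt-\mcl B\le2\delta\norm{v}_1\norm{\nu}_2$. That is,
\begin{equation}\label{eq:Lp}
\norm{L^Tp}_2\le2\delta\norm{v}_1.
\end{equation}

\noindent\textbf{Step 4: The control term.}
If $X=0$ this term vanishes. Otherwise write $X=S^TS$, with $S$ of full row rank $r\le n$. Since $X$ is the observability Gramian of $(C_F,A_F)$, its kernel is $A_F$-invariant and lies in $\ker C_F$. Hence $SA_F=MS$ and $C_F=NS$ for some $N$ and some Hurwitz $M$. Eqn.~\eqref{eq:X} gives $M+M^T+N^TN=0$. It also shows that, for every $\xi=Sx_0\in\R^r$,
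\begin{align*}
p(t)&=Xe^{A_Ft}x_0=S^Te^{Mt}\xi,\\
v(t)&=V^{1/2}C_Fe^{A_Ft}x_0=V^{1/2}Ne^{Mt}\xi
\end{align*}
is a dual test, when $v$ is extended by zero to $t<0$. Thus Eqn.~\eqref{eq:Lp} is the hypothesis of Lem.~\ref{lem:key}, with $E=L^TS^T$, $R=V^{1/2}$ and $\kappa=2\delta$. Here $\norm{R}_F^2=\tr V=1$, so
\[
\tr(L^TXL)=\norm{E}_F^2\le4620\,\delta^2n.
\]
With Eqn.~\eqref{eq:est} this gives $J(V)\le4621\,\delta^2n\le68^2\delta^2n$, which proves Eqn.~\eqref{eq:goal}.
\end{proof}

\section{Failure of Duality in $\Gamma_{2,i}$ and $\Gamma_{\infty,2}$}\label{sec:gap}

Let $a_k=256^k$, and consider the plant $P_n$ given by
\begin{equation}\label{eq:Pn}
\begin{gathered}
\dot x_k=a_k(x_k+u),\quad k=1,\dots,n,\\
y=\sum_{k=1}^n\sqrt{a_k}\,x_k+w,\qquad z=u.
\end{gathered}
\end{equation}
The task is to stabilize with little control effort in the presence of sensor noise. The plant is controllable and observable and has no imaginary poles, so it is regular. In the coordinates $a_k^{-1/4}x_k$ we have $B_2=C_2^T$, and hence $P_n=P_n^*$. The proof uses the coordinates of Eqn.~\eqref{eq:Pn}.

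\begin{thm}\label{thm:gap}
There is a universal constant $C$ such that, for every $n\ge1$, the self-dual plant $P_n$ satisfies
\begin{enumerate}
\item $\Gamma_{\infty,2}(P_n)\ge\sqrt n$,
\item $\Gamma_{2,i}(P_n)\le C$.
\end{enumerate}
In particular, $\Lambda_{2,i}(P_n)=\Lambda_{\infty,2}(P_n)\ge\sqrt n$.
\end{thm}
\begin{proof}
\textbf{Proof of 1):} The noise reveals the unstable modes one at a time, from slowest to fastest, each at a moment when the control is already large.

Fix a stabilizing controller with energy-to-peak gain $\gamma$. By uniqueness of solutions, $u$ is a causal function of $\bar y(t)=C_2e^{At}x_0+w(t)$. We choose times $0<t_1\le\dots\le t_n$ recursively, with $t_1$ arbitrary. In experiment $j\in\{0,\dots,n\}$, take $x_k(0)=-e^{-a_kt_k}$ for $k\le j$, $x_k(0)=0$ for $k>j$, and
\[
w(t)=\sum_{k\le j}\sqrt{a_k}\,e^{a_k(t-t_k)}\mbf 1_{t<t_k}.
\]
Let $u^j\in L_\infty$ be the resulting control, so that $u^0=0$. Experiments $j-1$ and $j$ have the same $\bar y$ on $[0,t_j)$, so $u^j=u^{j-1}$ there. Since the state is bounded, in experiment $j$ we have
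\[
-x_k(t)=(\mcl M_ku^j)(t):=\int_0^\infty a_ke^{-a_ks}u^j(t+s)\,ds.
\]
Comparing $x_j(t_j)$ in the two experiments gives
\begin{equation}\label{eq:kick}
(\mcl M_ju^j)(t_j)=(\mcl M_ju^{j-1})(t_j)+1.
\end{equation}
For $j<n$, the resolvent identity reads
\[
\mcl M_j=\frac{a_j}{a_{j+1}}\mcl M_{j+1}+\Big(1-\frac{a_j}{a_{j+1}}\Big)\mcl M_j\mcl M_{j+1}.
\]
Thus $(\mcl M_ju^j)(t_j)$ is the mean of the continuous function $\mcl M_{j+1}u^j$ under a probability measure on $[t_j,\infty)$. We may therefore choose $t_{j+1}\ge t_j$ with
\[
(\mcl M_{j+1}u^j)(t_{j+1})\ge(\mcl M_ju^j)(t_j).
\]
By Eqn.~\eqref{eq:kick} and induction, $\norm{u^n}_\infty\ge(\mcl M_nu^n)(t_n)\ge n$. On the other hand, in experiment $n$,
\[
\norm{w}_2^2\le\sum_{j,k}\frac{\sqrt{a_ja_k}}{a_j+a_k}\le n\Big(\frac12+\frac2{15}\Big)\le n.
\]
Hence $n\le\gamma\sqrt n+\beta\sqrt n\,e^{-a_1t_1}$. Letting $t_1\to\infty$ gives $\gamma\ge\sqrt n$.

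\noindent\textbf{Proof of 2):} We apply a minimum-energy state feedback, estimated by the median of a family of exact linear reconstructions. Define the row vector $F$ by
\[
1-F(sI-A)^{-1}B_2=\prod_k\frac{s+a_k}{s-a_k}.
\]
Comparing residues gives
\[
|F_j|=2\prod_{k\ne j}\frac{a_j+a_k}{|a_j-a_k|}\le3.
\]
The matrix $A+B_2F$ has eigenvalues $-a_k$. If $u=Fx+e$, the transfer function from $e$ to $u$ is $\prod_k(s-a_k)/(s+a_k)$, which is all-pass. So for $e\in L_2$ the state is bounded and, for some $\beta_0$,
\begin{equation}\label{eq:allpass}
\norm{u}_2\le\norm{e}_2+\beta_0|x_0|.
\end{equation}

For $\alpha\in[1,2]$, consider the linear equations
\begin{equation}\label{eq:ell}
\sum_k\sqrt{a_j/a_k}\,e^{-\alpha a_j/a_k}\,\ell_k(\alpha)=F_j,\quad j=1,\dots,n.
\end{equation}
The diagonal coefficients are at least $e^{-2}>0.135$. The remaining coefficients in each row sum to at most $\sum_{m\ge1}(16^{-m}+16^me^{-256^m})<0.07$. By diagonal dominance there is a unique solution, continuous in $\alpha$, with $|\ell_k(\alpha)|\le50$.

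Set $u=y=0$ at negative times, and define the controller by
\begin{align*}
\eta(t,s)&=y(s)+\int_s^tC_2e^{A(s-\sigma)}B_2u(\sigma)\,d\sigma,\\
u(t)&=\med_{\alpha\in[1,2]}\sum_k\frac{\ell_k(\alpha)}{\sqrt{a_k}}\,\eta\Big(t,t-\frac\alpha{a_k}\Big).
\end{align*}
Here $\med$ is the smallest median with respect to Lebesgue measure. For $s<0$ put $x(s)=e^{As}x_0$ and $w(s)=-C_2x(s)$, so that the plant equations hold on all of $\R$. Then $\eta(t,s)=C_2e^{A(s-t)}x(t)+w(s)$. By Eqn.~\eqref{eq:ell}, the control law is equivalent to $u=Fx+e$, where
\begin{equation}\label{eq:med}
\begin{aligned}
e(t)&=\med_{\alpha\in[1,2]}e_\alpha(t),\\
e_\alpha(t)&=\sum_k\frac{\ell_k(\alpha)}{\sqrt{a_k}}\,w\Big(t-\frac\alpha{a_k}\Big).
\end{aligned}
\end{equation}
The signal $e$ is locally bounded and depends only on $(x_0,w)$, so the closed loop has a unique solution. The same identity, with $x_0=0$ and $w=y-C_2x$, determines $u$ causally from an arbitrary $y$ by the method of steps, since all delays in Eqn.~\eqref{eq:med} are at least $1/a_n$. Thus we have a controller in the sense of Defn.~\ref{def:controller}.

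We have $|e_\alpha(t)|\ge|e(t)|$ on a set of $\alpha$ of measure at least $1/2$. Using subadditivity of the square root and substituting $s=\alpha/a_k$,
\begin{align*}
|e(t)|^{1/2}&\le2\int_1^2|e_\alpha(t)|^{1/2}d\alpha\\
&\le2\sqrt{50}\sum_k\int_{1/a_k}^{2/a_k}a_k^{3/4}|w(t-s)|^{1/2}ds\\
&\le24\int_0^\infty s^{-3/4}|w(t-s)|^{1/2}ds.
\end{align*}
By the Hardy--Littlewood--Sobolev inequality~\cite[Ch.~V]{stein1970}, convolution with $|s|^{-3/4}$ is bounded from $L_2(\R)$ to $L_4(\R)$. Applying this to $|w|^{1/2}$ gives $\norm{e}_2\le C\norm{w}_{L_1(\R)}$, with $C$ universal. The $L_1$ norm of $w$ on $t<0$ is at most a multiple of $|x_0|$. By Eqn.~\eqref{eq:allpass}, the controller is stabilizing and achieves impulse-to-energy gain $C$.

The final assertion follows from 1), Eqn.~\eqref{eq:lindual} and $\Gamma\le\Lambda$.
\end{proof}

\noindent\textbf{Note:} This controller is time-invariant and has finite memory. Thm.~\ref{thm:gap} shows that the order $\sqrt n$ in Thm.~\ref{thm:upper} is necessary for the duality and for the impulse-to-energy gain. The energy-to-peak gain is treated next.

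\section{Linear and Nonlinear Control of a PIE}\label{sec:pde}

For $\theta\in[0,1]$, consider the PDE on $s\in[0,\pi]$
\begin{equation}\label{eq:pde}
\begin{gathered}
\partial_tx=x-\partial_s^7x+\theta\,\partial_s^5x+u(t),\\
\partial_s^jx(t,\pi)=-\partial_s^jx(t,0),\quad j=0,\dots,6,\\
y=\tfrac\pi4\partial_sx(t,0)+w,\qquad z=u.
\end{gathered}
\end{equation}
Let $\mcl J$ be the partial integral operator $(\mcl Jf)(s)=\frac12\int_0^sf-\frac12\int_s^\pi f$. With $\mbf x=\partial_s^7x$, Eqn.~\eqref{eq:pde} becomes the PIE
\[
\partial_t(\mcl J^7\mbf x)=(\mcl J^7-I+\theta\mcl J^2)\mbf x+u,
\]
with $y=\frac\pi4(\mcl J^6\mbf x)(0)+w$.

Expand $x=\sum_{k\text{ odd}}x_ke^{iks}$ and put $\xi_k=\frac{i\pi k}2x_k$. The constant function $1$ has coefficients $2/(i\pi k)$, so
\begin{equation}\label{eq:modal}
\begin{gathered}
\dot\xi_k=(1+i\lambda_k)\xi_k+u,\qquad\lambda_k=k^7+\theta k^5,\\
y=\re\sum_k\xi_k+w,\qquad z=u,
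\end{gathered}
\end{equation}
where now $k=1,3,5,\dots$. We use mild solutions with $\xi\in\ell_2$, regarded as a real Hilbert space. This corresponds to antiperiodic $x$ with $\partial_sx\in L_2$. Defns.~\ref{def:controller} and~\ref{def:gain} apply with $\xi$ as the state. Keeping only the first $n/2$ modes gives a regular plant of even order $n$, which we call the \emph{truncation of order $n$}.

\subsection{Observability in $L_1$}

The following lemma adapts Ruzsa's argument for almost polynomial Sidon sequences~\cite{ruzsa2001}.

\begin{lem}\label{lem:sidon}
For almost every $\theta\in[0,1]$, only finitely many quadruples of positive integers with $\{j,m\}\ne\{k,l\}$ satisfy $|\lambda_j+\lambda_m-\lambda_k-\lambda_l|<1$.
\end{lem}
\begin{proof}
Let $D=\lambda_j+\lambda_m-\lambda_k-\lambda_l$, and consider a quadruple with $|D|<1$ for some $\theta\in[0,1]$. The sequence $\lambda_k$ increases with gaps larger than $1$. So, up to symmetry, $j<k\le l<m$. We may assume that $m$ is large.

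We have $|k^7-(j^7+m^7-l^7)|\le3m^5$ and $j^7+m^7-l^7\ge m^6$. Consecutive seventh powers in this range differ by at least $c\,m^{36/7}>6m^5$. Hence $(j,l,m)$ determines $k$, independently of $\theta$.

Write $\lambda_k=g(k^5)$, where $g(t)=t^{7/5}+\theta t$ is convex. Let $\Delta_1=m^5-l^5$ and $\Delta_2=k^5-j^5$. Then $\lambda_k-\lambda_j\le g'(l^5)\Delta_2$, while
\begin{align*}
\lambda_m-\lambda_l-g'(l^5)\Delta_1&=7\int_l^mt^4(t^2-l^2)\,dt\\
&\ge c\,m^5(m-l)^2.
\end{align*}
Since $|D|<1$ and $0<g'(l^5)\le3m^2$, it follows that $\Delta_2-\Delta_1\ge c\,m^3(m-l)^2$. As a function of $\theta$, $D$ is affine with slope $\Delta_1-\Delta_2$. So the set of $\theta$ with $|D|<1$ has measure at most $Cm^{-3}(m-l)^{-2}$. The sum of these measures over $j<l<m$ is at most $C\sum_mm^{-2}<\infty$, and the Borel--Cantelli lemma applies.
\end{proof}

Fix such a $\theta$. From now on, constants may depend on it.

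\begin{lem}\label{lem:L1}
For $\xi\in\ell_2$, let $f_\xi(t)=\re\sum_k\xi_ke^{i\lambda_kt}$. On every interval $I$ of length $4$,
\[
\norm{f_\xi}_{L_2(I)}\le C|\xi|,\qquad\norm{f_\xi}_{L_1(I)}\ge c|\xi|.
\]
\end{lem}
\begin{proof}
We use Ingham's theorem~\cite{ingham1936}. If real frequencies are separated by at least $\mu>0$, then the $L_2(I)$ norm of an exponential sum is at most a constant times the $\ell_2$ norm of its coefficients. If moreover $|I|>2\pi/\mu$, the two norms are equivalent. The constants depend only on $\mu$ and $|I|$.

The frequencies $\pm\lambda_k$ are $2$-separated, so $\norm{f_\xi}_{L_2(I)}$ is equivalent to $|\xi|$. By density, we may now take $\xi$ finitely supported. The square of $\sum_k\xi_ke^{i\lambda_kt}$ has frequencies $\lambda_j+\lambda_m$, $j\le m$. By Lem.~\ref{lem:sidon}, these are $1$-separated once a fixed finite set of pairs is removed. Hence $\norm{f_\xi}_{L_4(I)}\le C|\xi|$. H\"older's inequality $\norm{f}_2\le\norm{f}_1^{1/3}\norm{f}_4^{2/3}$ now gives the lower bound, as in~\cite{rudin1960}.
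\end{proof}

Let $\mcl S(t)$ multiply $\xi_k$ by $e^{(1+i\lambda_k)t}$, so that $|\mcl S(t)\xi|=e^t|\xi|$. The solution of Eqn.~\eqref{eq:modal} is $\xi(t)=\mcl S(t)(\xi(0)+\Phi_tu)$, where
\begin{equation}\label{eq:Phi}
\ip{\Phi_tu}{\eta}=\int_0^te^{-s}f_\eta(s)u(s)\,ds,\qquad\eta\in\ell_2.
\end{equation}
By Lem.~\ref{lem:L1}, $|\Phi_tu|\le C\norm{e^{-s/2}u}_{L_2[0,t]}$ for all $t\le\infty$. The free output is $e^tf_{\xi(0)}(t)$. The forced output is also locally square-integrable, because $\sum_{k,\pm}|s-1\mp i\lambda_k|^{-1}$ is bounded on $\re s\ge2$. Thus the plant is well-posed.

\subsection{An Infinite Gap}

\begin{thm}\label{thm:pde}
For almost every $\theta\in[0,1]$ there are $c,C>0$, independent of $n$, with the following properties.
\begin{enumerate}
\item The PDE~\eqref{eq:pde} and each of its truncations admit a stabilizing controller that achieves both energy-to-peak gain $C$ and impulse-to-energy gain $C$.
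\item For the truncation of even order $n$, either gain of any linear stabilizing controller, possibly time-varying, is at least $c\sqrt n$. For the PDE, no linear stabilizing controller achieves a finite value of either gain.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Proof of 1):} The construction is the same for the PDE and its truncations. Let $I_j=[4j,4j+4)$ and $\omega_j=\norm{w}_{L_1(I_j)}$ for $j\ge0$, and put $\omega_{-1}=\omega_{-2}=|\xi(0)|$. At time $4j$ the controller holds an estimate $\hat\xi^j$ of $\xi(4j)$, with $\hat\xi^0=0$.

\emph{Control.} By Lem.~\ref{lem:L1}, the functional $e^{-s}f_\eta\mapsto-\ip{\hat\xi^j}{\eta}$ has norm at most $C|\hat\xi^j|$ on its domain in $L_1[0,4]$. The Hahn--Banach theorem and Eqn.~\eqref{eq:Phi} give a function $u_j$ with $\norm{u_j}_\infty\le C|\hat\xi^j|$ and $\Phi_4u_j=-\hat\xi^j$. Take the one of least $L_2$ norm and set $u(4j+s)=u_j(s)$. Then
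\[
\xi(4j+4)=\mcl S(4)\big(\xi(4j)-\hat\xi^j\big).
\]

\emph{Estimation.} At the end of $I_j$, subtract from $y$ the known response to $u_j$. What remains is
\[
\bar y_j(s)=e^sf_{\xi(4j)}(s)+w(4j+s),\qquad0\le s<4.
\]
The function $\eta\mapsto\norm{\bar y_j-e^sf_\eta}_{L_1[0,4]}$ is convex, continuous and coercive. Let $\eta$ be its minimizer of least norm. Comparison with $\xi(4j)$ and Lem.~\ref{lem:L1} give $c|\eta-\xi(4j)|\le2\omega_j$. Set $\hat\xi^{j+1}=\mcl S(4)(\eta-\hat\xi^j)$.

The control on $I_j$ depends only on $y$ before time $4j$, so this defines a controller. For all $j\ge0$ we have $|\xi(4j)-\hat\xi^j|\le C\omega_{j-1}$, and therefore $|\xi(4j)|\le C\omega_{j-2}$. It follows that
\[
\norm{u}_{L_\infty(I_j)}+\sup_{t\in I_j}|\xi(t)|\le C(\omega_{j-1}+\omega_{j-2}).
\]
Since $\omega_j\le2\norm{w}_2$ for $j\ge0$ and $\sum_{j\ge0}\omega_j^2\le\norm{w}_1^2$, the controller is stabilizing and satisfies both gain bounds.

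\noindent\textbf{Proof of 2):} Let a linear stabilizing controller achieve gain $\gamma$ in either sense. Let $\eta_1,\dots,\eta_n$ be the real orthonormal basis of the first $n/2$ modes formed by the coordinate vectors and their multiples by $i$. Then $\mbf f(t)=(f_{\eta_j}(t))_{j=1}^n$ satisfies $|\mbf f(t)|^2=n/2$.

For $T>0$ and $\eta$ in the span of this basis, take
\[
\xi(0)=\mcl S(-T)\eta,\qquad w_\eta(t)=-e^{t-T}f_\eta(t-T)\mbf 1_{t<T}.
\]
Then $y=u=0$ on $[0,T]$, $\xi(T)=\eta$, and $\norm{w_\eta}_2\le C|\eta|$. Define $\Psi u=-\Phi_\infty(u(T+\cdot))$, so that
\[
|\Psi u|\le C\min\{\norm{u}_2,\norm{u}_\infty\}.
\]
Boundedness of the state forces $\Psi u=\eta$. Let $\mcl Hw$ denote the control produced by $w$ from the zero state. By linearity, $u-\mcl Hw_\eta$ is the response to $\xi(0)$ alone. Its $L_\infty$ or $L_2$ norm, according to the gain, is at most $\beta e^{-T}|\eta|$. Hence
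\begin{equation}\label{eq:trace}
\sum_{j=1}^n\ip{\Psi\mcl Hw_{\eta_j}}{\eta_j}\ge n\big(1-C\beta e^{-T}\big).
\end{equation}

For the energy-to-peak gain, $\norm{\mcl Hw_\eta}_\infty\le C\gamma|\eta|$ for every $\eta$ in the span. By linearity, $U(t)=((\mcl Hw_{\eta_j})(T+t))_j$ then satisfies $|U(t)|\le C\gamma$ almost everywhere. The sum in Eqn.~\eqref{eq:trace} equals $-\int_0^\infty e^{-t}\,U(t)\cdot\mbf f(t)\,dt$, which is at most $C\gamma\sqrt n$.

For the impulse-to-energy gain, the linear map $w\mapsto(\ip{\Psi\mcl Hw}{\eta_j})_j$ on $L_2[0,T]$ is bounded by $C\gamma\norm{w}_1$. It therefore has the form $\int_0^TW(t)w(t)\,dt$, with $|W(t)|\le C\gamma$ almost everywhere. The sum in Eqn.~\eqref{eq:trace} equals $-\int_0^Te^{t-T}\,W(t)\cdot\mbf f(t-T)\,dt$, which is again at most $C\gamma\sqrt n$.

In both cases, letting $T\to\infty$ gives $\gamma\ge c\sqrt n$. For the PDE this holds for every even $n$, which is impossible for finite $\gamma$.
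\end{proof}

\noindent\textbf{Note:} Fixing one such $\theta$, the truncations show that the order $\sqrt n$ in Thm.~\ref{thm:upper} is also necessary for the energy-to-peak gain. For odd $n$, append a decoupled stable state. Lem.~\ref{lem:sidon} does not identify a particular value of $\theta$.

\section{Conclusions}\label{sec:conclusion}

The duality between the impulse-to-energy and energy-to-peak norms depends on linearity of the controller. Over all causal stabilizing controllers of a regular plant of order $n$, it holds up to a factor $68\sqrt n$, and a self-dual plant with scalar signals attains this order. The same order is the worst-case cost of using LTI controllers for either gain. For a PIE that cost can be infinite, so the infeasibility of linear synthesis does not imply that finite proxy performance is unattainable. We have not optimized the constant $68$. Also, the duality gap of Thm.~\ref{thm:gap} has energy-to-peak as the larger gain, and whether a gap of order $\sqrt n$ can occur in the opposite direction remains open.

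\begin{thebibliography}{99}

\bibitem{khargonekar1986}
P.~P. Khargonekar and K.~Poolla, ``Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers,'' \emph{Systems Control Lett.}, vol.~6, 1986.

\bibitem{wilson1989}
D.~A. Wilson, ``Convolution and Hankel operator norms for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~34, 1989.

\bibitem{rotea1993}
M.~A. Rotea, ``The generalized $H_2$ control problem,'' \emph{Automatica}, vol.~29, 1993.

\bibitem{scherer1997}
C.~Scherer, P.~Gahinet, and M.~Chilali, ``Multiobjective output-feedback control via LMI optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.

\bibitem{erwin2000}
R.~S. Erwin, D.~S. Bernstein, and D.~A. Wilson, ``Fixed-structure synthesis of induced-norm controllers,'' \emph{Int. J. Control}, 2000.

\bibitem{braghini2026}
D.~Braghini, T.~Thomas, S.~Shivakumar, J.~M. Velni, and M.~M. Peet, ``Dual representations and proxy characterization of $H_2$ norm for partial integral equations,'' arXiv:2610.21355, 2026.

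\bibitem{shivakumar2022}
S.~Shivakumar, A.~Das, and M.~Peet, ``Dual representations and $H_\infty$-optimal control of partial differential equations,'' arXiv:2208.13104.

\bibitem{thomas2026}
T.~Thomas, S.~Shivakumar, and J.~M. Velni, ``Impulse-to-peak-output norm optimal state-feedback control of linear PDEs,'' arXiv:2604.03399, 2026.

\bibitem{shamma1991}
J.~S. Shamma and M.~A. Dahleh, ``Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.

\bibitem{stoorvogel1995}
A.~A. Stoorvogel, ``Nonlinear $L_1$ optimal controllers for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.

\bibitem{kadec1971}
M.~I. Kadec and M.~G. Snobar, ``Some functionals over a compact Minkowski space,'' \emph{Math. Notes}, vol.~10, 1971.

\bibitem{bourgain1984}
J.~Bourgain, ``New Banach space properties of the disc algebra and $H^\infty$,'' \emph{Acta Math.}, vol.~152, 1984.

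\bibitem{mcintosh1986}
A.~McIntosh, ``Operators which have an $H_\infty$ functional calculus,'' \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.}, vol.~14, 1986.

\bibitem{heinonen1987}
P.~Heinonen and Y.~Neuvo, ``FIR-median hybrid filters,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~35, 1987.

\bibitem{rudin1960}
W.~Rudin, ``Trigonometric series with gaps,'' \emph{J. Math. Mech.}, vol.~9, 1960.

\bibitem{doyle1989}
J.~C. Doyle, K.~Glover, P.~P. Khargonekar, and B.~A. Francis, ``State-space solutions to standard $H_2$ and $H_\infty$ control problems,'' \emph{IEEE Trans. Autom. Control}, vol.~34, 1989.

\bibitem{zhou1996}
K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\bibitem{stein1970}
E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press, 1970.

\bibitem{ruzsa2001}
I.~Z. Ruzsa, ``An almost polynomial Sidon sequence,'' \emph{Studia Sci. Math. Hungar.}, vol.~38, 2001.

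\bibitem{ingham1936}
A.~E. Ingham, ``Some trigonometrical inequalities with applications to the theory of series,'' \emph{Math. Z.}, vol.~41, 1936.

\end{thebibliography}

\end{document}
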